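\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{co}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\diag{\mathop{\rm diag}}
\def\rank{\mathop{\rm rank}}
\def\dist{\mathop{\rm dist}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calX}{{\cal X}}
\newcommand{\Mat}{{\rm Mat}}
\newcommand{\GL}{{\rm GL}}

\begin{document}

\title{A sharp dimension bound for proper posteriors
in marginally equivalent affine shape models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kamiya's affine shape model, the joint distribution of the data and
the $n\times k$ location matrix is free of the density generator, up to
a constant, whatever the prior of the location.
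We ask how large that prior can be if the common posterior is to exist.
Let $n>k\ge2$, and give the nuisance matrix $E$ the relatively invariant
prior with multiplier $|\det E|^a$, $a\le k-1$;
the invariant prior is the case $a=0$.
We prove that if the posterior is proper for almost all data, then the
prior of the location has Hausdorff dimension at most $k(n-k)+1$.
A fractal prior attains this bound, whereas the maximum for priors with
a density on a submanifold is $k(n-k)$.
The proof rests on a new projection theorem, which also gives a positive
measure version of the theorems of Zahl and Gan on unions of planes.

\smallskip
\noindent
{\it Key words}: affine shape, Hausdorff dimension, marginal equivalence,
posterior propriety, relatively invariant measure, unions of planes.

\smallskip
\noindent
{\it MSC2020}: 62F15, 62H10, 28A78.
\end{abstract}

\section{Introduction}

Marginal equivalence (Osiewalski and Steel \cite{OS93}) is an exact form
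of Bayesian robustness: once the nuisance parameter is integrated out,
the choice of sampling density no longer matters.
In this paper, we find the largest dimension that the prior of a
location matrix can have if this robustness is to yield a posterior
distribution.

Fern\'andez, Osiewalski and Steel \cite{FOS95} proved marginal
equivalence for $v$-spherical distributions, and Kamiya \cite{Kam14}
extended it to general group actions.
His application to affine shapes has an $n\times k$ location matrix $M$
and a nuisance parameter $E\in\GL_k$.
The prior $\Pi$ of $M$ is arbitrary in his formula for the joint
density kernel.
The passage from this kernel to a posterior, however, assumes that the
kernel is $\Pi$-integrable \cite[Section 4]{Kam14}.
For linear regression such conditions are well understood: under the
usual noninformative prior there can be at most $n-k$ regressors
(see Fern\'andez and Steel \cite{FS99}), so that $M$ ranges over a space
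of dimension at most $k(n-k)$.

Our purpose is to find out how much can be gained by allowing
arbitrary $\Pi$.
Let $n>k\ge2$, and let the prior of $E$ be relatively invariant with
multiplier $|\det E|^a$, $a\le k-1$.
We show that the gain is exactly one dimension.
If $\Pi$ has Hausdorff dimension greater than $k(n-k)+1$, the posterior
is improper on a set of data of positive measure.
This holds for every sampling model in Kamiya's class for these two
group actions.
In the affine shape model, there is a prior of dimension $k(n-k)+1$
whose posterior is proper almost everywhere, and the condition
$a\le k-1$ is sharp as well.

The difficulty is geometric.
The kernel is singular where $\rank(Y-M)<k$, and this leads to the
question of when the projections of a union of planes have positive
measure.
Let $\calV$ be a Borel family of affine $j$-planes in $\bbR^N$, let
$1\le j\le d<N$, and suppose $\dim\calV>(j+1)(d-j)+1$.
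For $d+1=N$, Oberlin \cite{Obe14} proved that the union has positive
Lebesgue measure.
For general $d$, Zahl \cite{Zah22} ($j=1$) and Gan \cite{Gan23} (all $j$)
proved that it has dimension at least $d+1$.
The dimension may be exactly $d+1$, and then the Marstrand--Mattila
theorem \cite[Chapter 9]{Mat95} says nothing about the measure of the
projections to $\bbR^{d+1}$.
For this reason, combining those results reaches only the threshold
$k(n-k)+k$ in our problem.
We prove that almost all of these projections have positive measure.
To our knowledge, even the consequence that the union has positive
$(d+1)$-dimensional Hausdorff measure has not been obtained before in
this generality.

The paper is arranged as follows.
Section \ref{sec:models} describes the models.
Section \ref{sec:proj} proves the projection theorem, and
Section \ref{sec:post} derives the dimension bound from it.
Section \ref{sec:ex} gives the examples that show sharpness and treats
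smooth priors.
Section \ref{sec:concl} contains some final comments.

\section{Sampling models}
\label{sec:models}

In this section, we recall the models of \cite{Kam14} for a location
matrix, together with their common kernel.

Let $n>k\ge2$, and let $\calX_*$ be the set of matrices of rank $k$ in
$\Mat_{n\times k}$.
Fix a Borel map $v:\calX_*\to\GL_k$ with $v(YE^T)=Ev(Y)$ for all
$E\in\GL_k$.
It stands for the product $r(Y)s(z(Y))$ of \cite{Kam14}.
The sampling density of $Y$, with generator $f$, is
\begin{equation}
\label{eq:model}
|\det E|^{-n}f(E^{-1}v(Y-M)),\qquad M\in\Mat_{n\times k},\ E\in\GL_k.
\end{equation}
The {\it affine shape model} \cite[Subsection 5.1]{Kam14} has
$v(Y)v(Y)^T=Y^T\Sigma_0^{-1}Y$ for a known positive definite $\Sigma_0$,
and $f(E)$ depends only on the eigenvalues of $EE^T$.

We take the prior
\[
\Pi(dM)\otimes|\det E|^a\mu_{\GL_k}(dE),
\]
where $\Pi$ is a nonzero $\sigma$-finite Borel measure and $\mu_{\GL_k}$
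is Haar measure.
The second factor is the general relatively invariant measure on
$\GL_k$.
For $\Phi=EE^T$ it gives the prior $(\det\Phi)^{(a-k-1)/2}(d\Phi)$.

Put $b:=n-a$.
Integrating out $E$ by the substitution $E=v(Y-M)E'$, we get
$c_f\,p(Y,M)$, where
\begin{equation}
\label{eq:kernel}
p(Y,M):=|\det v(Y-M)|^{-b}
=\frac{\phi(Y-M)}{[\det\{(Y-M)^T(Y-M)\}]^{b/2}}.
\end{equation}
Here $\phi(Z)$ is a positive Borel function that depends only on the
column space of $Z$.
It is bounded in the affine shape model.
The generator enters only through the constant $c_f$, which is assumed
finite; this is the marginal equivalence of \cite[Theorem 4.1]{Kam14}.
The common posterior at $Y$ exists when
\[
p(Y):=\int p(Y,M)\,\Pi(dM)<\infty.
\]
By Fubini's theorem, the values assigned to $p(Y,M)$ for $Y-M$ in a
Lebesgue null set affect $p(Y)$ only on a null set.

We write $\dim$ for Hausdorff dimension.
For a measure, $\dim\Pi$ is the infimum of $\dim B$ over Borel sets $B$
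whose complement is $\Pi$-null.

\begin{example}
For $k=1$ and $a=0$, the kernel is that of the $v$-spherical
distribution, $|v(y-\mu)|^{-n}$.
Suppose $|v|$ is bounded away from zero on the unit sphere.
A proper prior on a compact null set then has a proper posterior at
every $y$ outside that set.
Such a prior can have dimension $n$, so there is no restriction on the
dimension when $k=1$.
\end{example}

\section{Absolute continuity of projections}
\label{sec:proj}

In this section, we prove the geometric results.
Here $k\ge2$ and $1\le m\le n$ are arbitrary integers.
For $A\in\Mat_{m\times n}$ and $t=(t_2,\ldots,t_k)\in\bbR^{k-1}$, put
\[
u(t):=(1,t_2,\ldots,t_k)^T,\qquad \omega:=(A,t),\qquad
P_\omega M:=AMu(t)\in\bbR^m.
\]
We write $P_\omega\mu$ for the image of a measure $\mu$, $\|\mu\|$ for
its total mass, $Me_i$ for the $i$th column of $M$, and $|\cdot|$ for
the Euclidean norm.

\begin{theorem}
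\label{th:proj}
Let $\mu$ be a finite Borel measure on $\Mat_{n\times k}$ that vanishes
on every Borel set of dimension at most $k(m-1)+1$.
Then $P_\omega\mu$ is absolutely continuous for Lebesgue almost every
$\omega$.
\end{theorem}

We first bound the density of $P_\omega\mu$ at a small scale $\delta$,
with a logarithmic loss.
We then use the fact that a small random change of $\omega$ essentially
translates the images of small pieces of $\mu$.
Different pieces move differently, so their oscillations at scale
$\delta$ cancel, and this gains a power of $\delta$.

\subsection{Decompositions of measures}

Let $Q_0:=[0,1)^{n\times k}$, and denote the side of a dyadic cube $Q$
by $\ell(Q)$.
Let $\calF_\alpha$ be the set of measures $\mu$ on $Q_0$ with
$\mu(Q)\le\ell(Q)^\alpha$ for all dyadic $Q\subseteq Q_0$.
The {\it blow-up} of a measure on $Q$ is its image under the homothety
of $Q$ onto $Q_0$.
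The next two lemmas are standard stopping arguments.

\begin{lemma}
\label{lem:frostman}
Let $\mu$ be a finite Borel measure on $\Mat_{n\times k}$, and let
$d_0\ge0$.
There is a Borel set $B$ with $\dim B\le d_0$ such that $\mu|_{B^c}$ is
a countable sum of multiples of translates of members of
$\bigcup_{\alpha>d_0}\calF_\alpha$.
In particular, $\mu|_{B^c}$ vanishes on Borel sets of dimension at most
$d_0$.
\end{lemma}

\begin{proof}
Let $g_\alpha(M)$ be the supremum of $\mu(Q)/\ell(Q)^\alpha$ over dyadic
$Q\ni M$ with $\ell(Q)\le1$.
The maximal cubes with ratio greater than $K$ are disjoint, cover
$\{g_\alpha=\infty\}$, and satisfy $\sum\ell(Q)^\alpha\le\|\mu\|/K$.
Hence $\dim\{g_\alpha=\infty\}\le\alpha$.
Take $B:=\bigcap_{j\ge1}\{g_{d_0+1/j}=\infty\}$.
Its complement splits into countably many Borel sets, each contained in
a unit dyadic cube, on each of which some $g_{d_0+1/j}$ is bounded.
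\end{proof}

\begin{lemma}
\label{lem:pieces}
Let $\mu\in\calF_\alpha$, $0<\beta<\alpha$ and
$\Lambda:=(nk+1)/(\alpha-\beta)$.
For each dyadic $r_0\le1$, there is a finite decomposition
$\mu=\mu_0+\sum_{i\ge1}\mu_i$ with $\|\mu_0\|\le r_0$ and the following
property.
Each $\mu_i$, $i\ge1$, is a nonzero measure on a dyadic cube $Q_i$ with
$r_0^\Lambda\le\ell(Q_i)\le r_0$, and the blow-up of $\mu_i/\|\mu_i\|$
belongs to $\calF_\beta$.
\end{lemma}

\begin{proof}
Start with $\mu'=\mu$.
Consider the dyadic cubes with $\ell(Q)\le r_0$ and
$\mu'(Q)/\ell(Q)^\beta\ge r_0^{nk+1}$.
They satisfy $\ell(Q)\ge r_0^\Lambda$, so there are finitely many.
Choose one with the largest ratio, remove $\mu'|_Q$ from $\mu'$ as a new
piece, and repeat.
Maximality gives the assertion about blow-ups.
No cube is chosen twice, so the process stops.
At that point, each of the $r_0^{-nk}$ cubes of side $r_0$ has mass at
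most $r_0^{nk+1}$.
\end{proof}

By Lemma \ref{lem:frostman}, it suffices to prove Theorem \ref{th:proj}
for $\mu\in\calF_\alpha$, where
\[
\alpha=k(m-1)+1+\gamma=m+\kappa+\gamma,\qquad
\kappa:=(k-1)(m-1),\quad 0<\gamma\le1.
\]
Fix $R>1$, and let $\Omega$ be the set of $\omega$ with all coordinates
in $[-R,R]$.
Until the end of Subsection \ref{sec:cancel}, integrals in $A$, $t$ and
$\omega$ are over this range unless otherwise indicated.
Constants $C$ may depend on the dimensions, the exponents and $R$, but
not on $\mu$ or on the scales.

We will use one covering estimate twice.
Let $0<s\le\tau\le1$ and $y\in\bbR^n$, and let $V_2,\ldots,V_k$ be affine
subspaces of $\bbR^n$ of dimension at most $m-1$.
Then the set
\[
\{M\in Q_0: |Mu(t)-y|\le s,\ \dist(Me_i,V_i)\le\tau\ (2\le i\le k)\}
\]
meets at most
\begin{equation}
\label{eq:cover}
Cs^{-\kappa}(\tau/s)^{nk}
\end{equation}
dyadic cubes with side in $(s/2,s]$.
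Indeed, each of the last $k-1$ columns has at most
$Cs^{-(m-1)}(\tau/s)^n$ positions at resolution $s$, and together they
determine the first column to within $Cs$.

\subsection{Masses of fibers}

Put $F_s(t,y):=\mu\{M:|Mu(t)-y|\le s\}$.
The next lemma is a variant of the estimates of Zahl \cite{Zah22} and
Gan \cite{Gan23}.
Its proof follows Zahl's use of the method of Bourgain and Guth
\cite{BG11}.

We need the endpoint multilinear Kakeya inequality of Guth \cite{Gut10},
in the form due to \cite{BG11} and stated by Carbery and Valdimarsson
\cite[Theorem 1]{CV13}.
Let $2\le m+1\le N$.
Consider finitely many $s$-neighborhoods $T$ of lines in $\bbR^N$, with
unit directions $e(T)$ and weights $w_T\ge0$.
Then
\begin{equation}
\label{eq:kakeya}
\int_{\bbR^N}\Big(\sum_{T_0,\ldots,T_m\ni x}w_{T_0}\cdots w_{T_m}
|e(T_0)\wedge\cdots\wedge e(T_m)|\Big)^{1/m}dx
\le Cs^N\Big(\sum_Tw_T\Big)^{1+1/m}.
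\end{equation}

\begin{lemma}
\label{lem:fiber}
For $\mu\in\calF_\alpha$ and $s>0$,
\[
\iint F_s(t,Mu(t))^{1/m}\mu(dM)\,dt\le Cs.
\]
\end{lemma}

\begin{proof}
Put $q:=1+1/m$ and $I(\mu,s):=s^{-n}\iint F_s(t,y)^q\,dy\,dt$.
We have $F_s(t,Mu(t))\le F_{2s}(t,y)$ whenever $|y-Mu(t)|\le s$.
Averaging over these $y$, we bound the integral in the lemma by
$CI(\mu,2s)$.
Since $\|\mu\|\le1$, it suffices to find $K$ such that
\begin{equation}
\label{eq:ind}
I(\mu,s)\le Ks\|\mu\|\qquad\text{for all }\mu\in\calF_\alpha,\ s>0.
\end{equation}

Let $\rho<1$ be a dyadic number, to be chosen.
Since $F_s\le1$, we have $I(\mu,s)\le C\|\mu\|$.
This gives \eqref{eq:ind} for $s>\rho$ if $K\ge C/\rho$.
Now let $s\le\rho$, and fix $(t,y)$.
Let $\nu$ be the restriction of $\mu$ to $\{|Mu(t)-y|\le s\}$, and write
$F=\|\nu\|$.
There are two cases.

Suppose that for each $i\ge2$ there is an affine subspace $V_i$ of
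dimension at most $m-1$ with $\nu\{\dist(Me_i,V_i)>\rho\}\le F/k$.
By \eqref{eq:cover}, mass at least $F/k$ then lies in at most
$C\rho^{-\kappa}$ dyadic cubes of side $\rho$.
H\"older's inequality gives
\[
F^q\le C\rho^{-\kappa/m}\sum_{\ell(Q)=\rho}\nu(Q)^q.
\]

Otherwise, there is an $i$ for which no such subspace exists.
Choose $M_0,\ldots,M_m$ successively, so that each $M_je_i$, $j\ge1$, is
at distance more than $\rho$ from the affine hull of its predecessors.
These tuples have $\nu^{\otimes(m+1)}$-measure at least $F(F/k)^m$.
For each of them, the vectors $(1,M_je_i)\in\bbR^{1+n}$ span a
parallelepiped of volume at least $\rho^m$.
Hence
\[
F^q\le C_\rho J_i(t,y)^{1/m},\qquad
J_i(t,y):=\int\Big|\bigwedge_{j=0}^m(1,M_je_i)\Big|\,
d\nu^{\otimes(m+1)}.
\]
Fix the coordinates of $t$ other than $t_i$.
The set $\{(t_i,y):|Mu(t)-y|\le s\}$ lies in the $s$-neighborhood of a
line in $\bbR^{1+n}$ with direction $(1,Me_i)$.
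So \eqref{eq:kakeya} gives
\[
\iint J_i^{1/m}\,dy\,dt_i\le Cs^{n+1}\|\mu\|^q.
\]
(To pass from finite sums to $\mu$, move the mass of each very small
dyadic cube to its corner, double the radius of the tubes, and use
Fatou's lemma.)

Adding the two bounds for $F^q$ and integrating, we obtain
\[
I(\mu,s)\le C\rho^{-\kappa/m}\sum_{\ell(Q)=\rho}I(\mu|_Q,s)
+C_\rho s\|\mu\|,
\]
where $C$ does not depend on $\rho$.
The blow-up $\mu^Q$ of $\rho^{-\alpha}\mu|_Q$ belongs to $\calF_\alpha$,
and $I(\mu|_Q,s)=\rho^{\alpha q}I(\mu^Q,s/\rho)$.
If \eqref{eq:ind} holds at scale $s/\rho$, then
$I(\mu|_Q,s)\le K\rho^{\alpha/m-1}s\mu(Q)$, and so
\[
I(\mu,s)\le(CK\rho^{\gamma/m}+C_\rho)s\|\mu\|.
\]
Choose $\rho$ with $C\rho^{\gamma/m}\le1/2$, and then take $K$ large.
Induction on $j$ gives \eqref{eq:ind} for $s>\rho^j$, for every $j$.
\end{proof}

Next we average over $A$, as in Kaufman \cite{Kau68}.
Put
\[
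D_{\mu,s}(\omega,M):=\int s^{-m}
\big(1+|P_\omega(M'-M)|/s\big)^{-m-1}\mu(dM').
\]

\begin{lemma}
\label{lem:density}
For $\mu\in\calF_\alpha$ and $0<s\le1$,
\[
\iint D_{\mu,s}(\omega,M)^{1/m}\mu(dM)\,d\omega\le C\log(2/s).
\]
\end{lemma}

\begin{proof}
For $z\ne0$, the image of $dA$ under $A\mapsto Az$ has density at most
$C|z|^{-m}$.
Thus $\int s^{-m}(1+|Az|/s)^{-m-1}dA\le C\max(|z|,s)^{-m}$, and
\[
\int D_{\mu,s}(\omega,M)\,dA\le
C\sum_{0\le j\le C\log(2/s)}(2^js)^{-m}F_{2^js}(t,Mu(t)).
\]
Now use Jensen's inequality, the subadditivity of $x\mapsto x^{1/m}$,
and Lemma \ref{lem:fiber}.
\end{proof}

Let $L_\omega(M)$ be the derivative of $\omega\mapsto P_\omega M$.
It is linear in $M$, and for $\xi\in\bbR^m$,
\begin{equation}
\label{eq:L}
|L_\omega(M)^T\xi|^2=|\xi|^2|Mu(t)|^2+\sum_{i=2}^k(\xi^TAMe_i)^2.
\end{equation}
Define the lower semicontinuous function
\[
S_\rho(\omega,M):=\sup_{|\xi|=1}
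\mu\{M':|L_\omega(M'-M)^T\xi|<\rho\}.
\]
Clearly $S_\rho(\omega,M)\le F_\rho(t,Mu(t))$.
The key point is that $S_\rho$ satisfies a bound better than
Lemma \ref{lem:fiber} by a power of $\rho$, in spite of the supremum.

\begin{lemma}
\label{lem:gain}
Let $\varepsilon:=\gamma/\{(nk+1)m^2\}$.
For $\mu\in\calF_\alpha$ and $0<\rho\le1$,
\[
\iint S_\rho(\omega,M)^{1/m}\mu(dM)\,d\omega\le C\rho^{1+\varepsilon}.
\]
\end{lemma}

\begin{proof}
Put $\eta:=\gamma/(nk+1)$ and $\tau:=\rho^{1-\eta}$.
Fix $t$ and $M$.
Let $\nu$ be the restriction of $\mu$ to $\{M':|(M'-M)u(t)|\le\rho\}$,
and write $F=\|\nu\|$.
To a tuple $(M_1,\ldots,M_m)$ we attach the vectors
$x_{ji}:=(M_j-M)e_i$, $1\le j\le m$, $2\le i\le k$.
By \eqref{eq:L}, $S_\rho^m$ is at most the $\nu^{\otimes m}$-measure of
the tuples satisfying
\begin{equation}
\label{eq:event}
\max_{j,i}|\xi^TAx_{ji}|\le\rho\quad\text{for some unit vector }\xi.
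\end{equation}

Select $z_1,\ldots,z_m$ among the $x_{ji}$ so that $z_l$ has the largest
distance, $d_l$, from the span of $z_1,\ldots,z_{l-1}$.
Then $d_1\ge\cdots\ge d_m$.

Suppose $d_m\le\tau$.
Some index $j$ is not used in selecting $z_1,\ldots,z_{m-1}$.
For this $j$, all $x_{ji}$ lie within $\tau$ of a subspace spanned by at
most $m-1$ of the vectors $x_{j'i'}$, $j'\ne j$.
Given the other matrices, there are boundedly many such subspaces.
By \eqref{eq:cover}, the tuples with $d_m\le\tau$ therefore have measure
at most
\[
CF^{m-1}\rho^{\alpha-\kappa}(\tau/\rho)^{nk}=CF^{m-1}\rho^{m+\eta}.
\]

Now fix a tuple with $d_m>\tau$.
Orthonormalize to get $z_l=d_lo_l+\sum_{l'<l}c_{ll'}o_{l'}$.
The selection rule gives $|c_{ll'}|\le d_{l'}$.
So \eqref{eq:event} implies, by induction on $l$, that
$d_l|\xi^TAo_l|\le2^{l-1}\rho$.
With $O:=(o_1,\ldots,o_m)$, it follows that $|\xi^TAO|\le C\rho^\eta$.
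Hence some row of the $m\times m$ matrix $AO$ is within $C\rho^\eta$ of
the span of the other rows.
This confines the corresponding row of $A$ to a slab of width
$C\rho^\eta$ determined by the other rows.
Thus \eqref{eq:event} holds only for a set of $A$ of measure at most
$C\rho^\eta$.

By Fubini's theorem, $\int S_\rho^m\,dA\le C\rho^\eta(F+\rho^m)^m$.
Jensen's inequality gives
$\int S_\rho^{1/m}dA\le C\rho^\varepsilon(F^{1/m}+\rho)$.
Integrate in $(t,M)$ and apply Lemma \ref{lem:fiber}.
\end{proof}

\subsection{Cancellation under random translations}
\label{sec:cancel}

In the following proof we discard a part of the measure that is small in
$L^1$ and estimate the rest in $L^2$.
This general scheme is familiar from Guth, Iosevich, Ou and Wang
\cite{GIOW20}, and Harris \cite{Har22} used it for restricted
projections.

\begin{proof}[Proof of Theorem \ref{th:proj}]
Let $\mu\in\calF_\alpha$.
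Take a Schwartz function $\varphi$ on $\bbR^m$ with $\hat\varphi(\xi)=1$
for $|\xi|\le2$.
Put $\varphi_\delta:=\delta^{-m}\varphi(\cdot/\delta)$ and
$\psi_\delta:=\varphi_\delta-\varphi_{2\delta}$.
Then $\hat\psi_\delta(\xi)=0$ for $|\xi|\le1/\delta$.
Let $\Omega'$ be defined like $\Omega$, with $R-1$ in place of $R$.
We will find $c>0$ such that
\begin{equation}
\label{eq:decay}
\int_{\Omega'}\|\psi_\delta*P_\omega\mu\|_1\,d\omega\le C\delta^c
\end{equation}
for all small $\delta$.
Then, for almost every $\omega\in\Omega'$, the sequence
$\varphi_{2^{-j}}*P_\omega\mu$ is Cauchy in $L^1$.
It converges to $P_\omega\mu$ as a distribution, so $P_\omega\mu$ has a
density.
Since $R$ is arbitrary, this proves the theorem.

Apply Lemma \ref{lem:pieces} with $\beta:=\alpha-\gamma/2$ and with the
smallest dyadic $r_0\ge\delta^{1/(2\Lambda)}$.
The remainder $\mu_0$ contributes at most $Cr_0$ to \eqref{eq:decay}.
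The sides $r$ of the cubes take $O(\log(1/\delta))$ values, all with
\begin{equation}
\label{eq:r}
\delta^{1/2}\le r\le2\delta^{1/(2\Lambda)}.
\end{equation}
Fix one such $r$.
From now on, $i$ and $j$ range over the pieces with side $r$.
Put $\sigma:=\sum_i\mu_i\le\mu$ and $w_i:=\|\mu_i\|$, and choose
$M_i\in Q_i$.
With $\theta:=\varepsilon/10$, it suffices to prove
\begin{equation}
\label{eq:goal}
\int_{\Omega'}\|\psi_\delta*P_\omega\sigma\|_1\,d\omega
\le Cr^{\theta/2}.
\end{equation}
Set
\[
\rho:=r^{1-2\theta},\qquad\lambda:=\delta r^{\theta-1},
\]
and let $h\sim N(0,\lambda^2I)$ be a random vector in the space of
$\omega$.

\smallskip
{\it Step 1: linearization.}
For $\omega\in\Omega$ and $M\in Q_i$,
\[
|P_{\omega+h}M-P_\omega M-L_\omega(M_i)h|\le C(r|h|+|h|^2).
\]
Translating $\psi_\delta$ by $x$ changes it by at most $C|x|/\delta$ in
$L^1$.
Since $\delta\le r^2$, we get
\begin{equation}
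\label{eq:lin}
\bbE\Big\|\psi_\delta*P_{\omega+h}\sigma
-\sum_i(\psi_\delta*P_\omega\mu_i)(\cdot-L_\omega(M_i)h)\Big\|_1
\le C\frac{r\lambda+\lambda^2}{\delta}\le Cr^\theta.
\end{equation}

{\it Step 2: removal of heavy fibers.}
Let $\mu_i^\omega$ be the restriction of $\mu_i$ to the set of $M$ with
\begin{equation}
\label{eq:good}
D_{\mu_i,\delta}(\omega,M)\le w_ir^{-m(1+\theta)}
\quad\text{and}\quad
S_\rho(\omega,M)\le\rho^{m(1+5\theta)}.
\end{equation}
Here $S_\rho$ is formed with the whole measure $\mu$.
Let $\tilde\mu_i\in\calF_\beta$ be the blow-up of $\mu_i/w_i$, and let
$\tilde M$ be the point corresponding to $M$.
Then
\[
D_{\mu_i,\delta}(\omega,M)
=w_ir^{-m}D_{\tilde\mu_i,\delta/r}(\omega,\tilde M).
\]
We apply Markov's inequality with Lemma \ref{lem:density} (for the
exponent $\beta$) and with Lemma \ref{lem:gain}.
In view of \eqref{eq:r}, this gives
\begin{equation}
\label{eq:bad}
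\int_\Omega\sum_i\|\mu_i-\mu_i^\omega\|\,d\omega
\le Cr^\theta\log(2/\delta)+C\rho^{5\theta}\le Cr^{\theta/2}.
\end{equation}

{\it Step 3: cancellation.}
Fix $\omega\in\Omega$, and put
\[
G_i:=\psi_\delta*P_\omega\mu_i^\omega,\qquad
G^h:=\sum_iG_i(\cdot-L_\omega(M_i)h).
\]
The autocorrelation of $\psi_\delta$ is bounded by
$C\delta^{-m}(1+|x|/\delta)^{-m-1}$.
So the first condition in \eqref{eq:good} gives
\begin{equation}
\label{eq:Gi}
\|G_i\|_2^2\le C\int D_{\mu_i,\delta}(\omega,M)\,\mu_i^\omega(dM)
\le Cw_i^2r^{-m(1+\theta)}.
\end{equation}
Put $K_{ij}(\xi):=\exp\{-\lambda^2|L_\omega(M_j-M_i)^T\xi|^2/2\}$.
We use Plancherel's theorem and the inequality
$2|\hat G_i\hat G_j|\le|\hat G_i|^2w_j/w_i+|\hat G_j|^2w_i/w_j$ to obtain
\begin{align}
\bbE\|G^h\|_2^2
&=(2\pi)^{-m}\sum_{i,j}\int\hat G_i\overline{\hat G_j}K_{ij}\,d\xi
\notag\\
&\le C\sum_i\frac1{w_i}\int_{|\xi|\ge1/\delta}|\hat G_i(\xi)|^2
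\sum_jw_jK_{ij}(\xi)\,d\xi.
\label{eq:schur}
\end{align}

Fix $\xi$ with $|\xi|\ge1/\delta$ and an $i$ with $G_i\ne0$.
Then some $M\in Q_i$ satisfies \eqref{eq:good}.
If $|L_\omega(M_j-M_i)^T\xi|\le\rho|\xi|/2$ and $\delta$ is small, every
$M'\in Q_j$ satisfies
\[
|L_\omega(M'-M)^T\xi|\le(\rho/2+Cr)|\xi|<\rho|\xi|.
\]
Since $\sum_j\mu_j\le\mu$, the weights $w_j$ of these indices add up to
at most $S_\rho(\omega,M)$.
For every other $j$, we have $K_{ij}(\xi)\le\exp(-r^{-2\theta}/8)$.
Hence $\sum_jw_jK_{ij}(\xi)\le C\rho^{m(1+5\theta)}$.
Now \eqref{eq:Gi}, \eqref{eq:schur} and $\theta\le1/10$ yield
\begin{equation}
\label{eq:L2}
\bbE\|G^h\|_2^2\le Cr^{-m(1+\theta)}\rho^{m(1+5\theta)}
=Cr^{m(2\theta-10\theta^2)}\le Cr^\theta.
\end{equation}

{\it Step 4: conclusion.}
For $|h|\le1$, the function $G^h$ is the convolution of $\psi_\delta$
with a measure of mass at most one on a fixed ball.
So $\|G^h\|_1\le C\|G^h\|_2+C\delta$.
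Combining this with \eqref{eq:lin}, \eqref{eq:bad} and \eqref{eq:L2}, we
get
\[
\bbE\Big[1_{\{|h|\le1\}}\int_\Omega
\|\psi_\delta*P_{\omega+h}\sigma\|_1\,d\omega\Big]\le Cr^{\theta/2}.
\]
If $|h|\le1$, then $\Omega+h\supseteq\Omega'$.
Since $\lambda\le r$, this event has probability at least $1/2$ for
small $\delta$.
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Unions of planes}

Each $M$ defines the $(k-1)$-plane
$\Gamma_M:=\{(t,Mu(t)):t\in\bbR^{k-1}\}$ in $\bbR^{k-1+n}$.
We write $M=(x,\bar M)$, where $x$ is the first column, so that
$Mu(t)=x+\bar Mt$.

\begin{co}
\label{co:generic}
Let $\mu$ be as in Theorem \ref{th:proj}.
Almost every linear map $B:\bbR^{k-1+n}\to\bbR^{k-1+m}$ has the
following property: for every Borel set $Z$ of Lebesgue measure zero,
\begin{equation}
\label{eq:generic}
B(t,Mu(t))\notin Z\quad
\text{for $(\mu\otimes dt)$-almost all }(M,t).
\end{equation}
\end{co}

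\begin{proof}
Call such a map good.
If we replace $dt$ by a Gaussian measure, goodness means that a finite
image measure is absolutely continuous, i.e., that its mollifications
form a Cauchy sequence in $L^1$.
So the good maps form a Borel set.

Partition $g\in\GL_{k-1+n}$ into blocks $g_{ij}$ according to
$\bbR^{k-1}\times\bbR^n$, and let
\[
U_g:=\{M:\det(g_{11}+g_{12}\bar M)\ne0\}.
\]
By Fubini's theorem, $\mu$ is concentrated on $U_g$ for almost every
$g$.
For $M\in U_g$, the plane $g\Gamma_M$ is again a graph:
\[
g(t,Mu(t))=(t',\Psi_g(M)u(t')),
\]
where $t\mapsto t'$ is an invertible affine map depending on $M$.
The map $\Psi_g:U_g\to U_{g^{-1}}$ is a diffeomorphism, with inverse
$\Psi_{g^{-1}}$.
Therefore $\Psi_g\mu$ also satisfies the hypothesis of
Theorem \ref{th:proj}.

By that theorem and Fubini's theorem, $\diag(I_{k-1},A)$ is good for
$\Psi_g\mu$, for almost every $A$.
Thus $\diag(I_{k-1},A)g$ is good for $\mu$, for almost every $(A,g)$.
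Fix an $A$ of rank $m$ for which almost every $g$ works.
Since $g\mapsto\diag(I_{k-1},A)g$ is a linear surjection of matrix
spaces, almost every $B$ is good.
\end{proof}

\begin{co}
\label{co:planes}
Let $1\le j\le d<N$, and let $\calV$ be a Borel family of affine
$j$-planes in $\bbR^N$ with $\dim\calV>(j+1)(d-j)+1$.
Then almost every linear map $\bbR^N\to\bbR^{d+1}$ sends the union of
the planes onto a set of positive Lebesgue measure.
In particular, the union has positive $(d+1)$-dimensional Hausdorff
measure.
\end{co}

\begin{proof}
Take $k=j+1$, $n=N-j$ and $m=d+1-j$.
After passing to a subfamily of the same dimension and permuting the
coordinates, we may assume that all the planes have the form $\Gamma_M$.
Frostman's lemma \cite[Theorem 8.8]{Mat95} gives a nonzero measure on a
compact subfamily that satisfies the hypothesis of
Theorem \ref{th:proj}.
The image of the union of this subfamily is $\sigma$-compact, and by
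\eqref{eq:generic} it is not null.
\end{proof}

The inequality must be strict.
To see this, take all $j$-planes in the hyperplanes
$\bbR^d\times\{c\}$ of $\bbR^{d+1}\subseteq\bbR^N$, where $c$ ranges over
a null set of dimension one (cf.\ \cite[Subsection 1.1]{Gan23}).

\section{Existence of the common posterior}
\label{sec:post}

In this section, we return to the models of Section \ref{sec:models} and
prove the dimension bound.

\begin{theorem}
\label{th:main}
Consider any model \eqref{eq:model} with $n>k\ge2$, and let $a\le k-1$.
If $\Pi$ is $\sigma$-finite and $p(Y)<\infty$ for Lebesgue almost every
$Y$, then
\[
\dim\Pi\le k(n-k)+1.
\]
\end{theorem}

Thus, if $f>0$ and $\dim\Pi>k(n-k)+1$, the posterior fails to exist with
positive probability under every value of the parameters.

\begin{proof}
Put $m:=n-k+1$.
Then $k(m-1)+1=k(n-k)+1$, $k-1+m=n$ and $b\ge m$.
Suppose $\dim\Pi>k(m-1)+1$.
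There is a finite measure, at most $\Pi$, with the same null sets as
$\Pi$.
Applying Lemma \ref{lem:frostman} to it, we get a nonzero $\mu\le\Pi$
satisfying the hypothesis of Theorem \ref{th:proj}.

Write $Y=(y,\bar Y)$ and $M=(x,\bar M)$ with $y,x\in\bbR^n$.
If $B=(B_1,B_2)$ satisfies \eqref{eq:generic} and
$B_2\in\Mat_{n\times n}$ is nonsingular, then $(B_2^{-1}B_1,I_n)$ also
satisfies \eqref{eq:generic}.
By Corollary \ref{co:generic} and Fubini's theorem, we can therefore fix
$\bar Y$ such that
\begin{itemize}
\item[i)] $B=(-\bar Y,I_n)$ satisfies \eqref{eq:generic};
\item[ii)] $\rank(\bar Y-\bar M)=k-1$ for $\mu$-almost every $M$;
\item[iii)] $p((y,\bar Y))<\infty$ for almost every $y$.
\end{itemize}
For $j=1,2,\ldots$, let $W_j:=\{y:|y|\le j,\ p((y,\bar Y))\le j\}$.
Since $\mu\le\Pi$, the function $p(Y,M)$ is integrable with respect to
$1_{W_j}dy\otimes\mu$.
Hence, for $\mu$-almost every $M$,
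\begin{equation}
\label{eq:finite}
\int_{W_j}p(Y,M)\,dy<\infty\quad\text{for all }j.
\end{equation}

Consider the planes
\[
H_M:=B\Gamma_M=\{x+(\bar M-\bar Y)t:t\in\bbR^{k-1}\}\subset\bbR^n.
\]
By iii), almost every point of $\bbR^n$ is a density point of some
$W_j$.
By i), the same is true of almost every point of $H_M$, for $\mu$-almost
every $M$.
Fix such an $M$ that also satisfies ii) and \eqref{eq:finite}.
Then fix $j$ such that the density points of $W_j$ have positive
$(k-1)$-dimensional measure in $H_M$.

We have
\[
\det\{(Y-M)^T(Y-M)\}
=\dist(y,H_M)^2\det\{(\bar Y-\bar M)^T(\bar Y-\bar M)\}.
\]
Moreover, by scaling, $\int_{H_M}|y-z|^{-n}dz$ is a finite positive
multiple of $\dist(y,H_M)^{-m}$.
For $z\in H_M$, the matrices $Y-M$ and $(y-z,\bar Y-\bar M)$ have the
same column space.
So $\phi(Y-M)=\phi_M(y-z)$, where $\phi_M(w):=\phi((w,\bar Y-\bar M))$
is positive almost everywhere and homogeneous of degree zero.
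Since $b\ge m$ and $W_j$ is bounded, \eqref{eq:kernel} gives
\begin{equation}
\label{eq:lower}
\int_{W_j}p(Y,M)\,dy\ge
c\int_{H_M}\int_{W_j}\frac{\phi_M(y-z)}{|y-z|^n}\,dy\,dz
\end{equation}
for some $c>0$.

Let $z$ be a density point of $W_j$.
For a small $c'>0$, the cone $\{y:\phi_M(y-z)>c'\}$ fills a fixed
positive fraction of each annulus $2^{-l-1}<|y-z|\le2^{-l}$.
The fraction filled by $W_j$ tends to one as $l\to\infty$.
So every sufficiently small annulus contributes at least a fixed
positive amount to the inner integral in \eqref{eq:lower}, which
therefore diverges.
This happens for a set of $z\in H_M$ of positive measure, and
contradicts \eqref{eq:finite}.
\end{proof}

The theorem has a consequence that does not involve priors.

\begin{co}
\label{co:rank}
Let $n>k\ge2$, and let ${\cal M}\subseteq\Mat_{n\times k}$ be a Borel set
with $\dim{\cal M}>k(n-k)+1$.
For all $Y$ in a set of positive Lebesgue measure, there is an
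$M\in{\cal M}$ with $\rank(Y-M)<k$.
\end{co}

\begin{proof}
By Frostman's lemma, a compact subset of ${\cal M}$ carries a
probability measure $\Pi$ with $\dim\Pi>k(n-k)+1$.
Apply Theorem \ref{th:main} to the affine shape model with $a=0$.
If $Y-M$ has rank $k$ for all $M$ in that compact set, then $p(Y)$ is
finite.
\end{proof}

For these $Y$, the normal likelihood with $M\in{\cal M}$ and unrestricted
$\Phi$ is unbounded.

\section{Examples}
\label{sec:ex}

We now show that Theorem \ref{th:main} is sharp, and we compare it with
the case of smooth priors.
Throughout this section $\phi$ is bounded, as it is in the affine shape
model.

\subsection{A prior attaining the bound}

Let $\zeta:=\sum_{l\ge1}\zeta_l2^{-l}$, where $\zeta_l=0$ if $l$ is a
square and the other digits are independent and uniform on $\{0,1\}$.
The support $S$ of $\zeta$ is a compact null set.
For every $\epsilon>0$, an interval of length $r$ has probability at
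most $C_\epsilon r^{1-\epsilon}$.

Let the first $n-k$ rows of $M$ be uniform on $[0,1]^{(n-k)\times k}$,
independently of $\zeta$.
Let the remaining $k\times k$ block be $\diag(\zeta,0,\ldots,0)$.
The law $\Pi$ of $M$ lies in a subspace of dimension $k(n-k)+1$, and it
gives mass at most $C_\epsilon r^{k(n-k)+1-\epsilon}$ to balls of radius
$r$.
Hence $\dim\Pi=k(n-k)+1$.

Let $y_*$ be the $(n-k+1,1)$ entry of $Y$.
The lower $k\times k$ block of $Y-M$ has determinant
$(y_*-\zeta)\Delta+\Delta'$.
Here $\Delta$ and $\Delta'$ depend only on the other entries of $Y$, and
$\Delta\ne0$ almost everywhere.
Since $S$ is null, $y_*+\Delta'/\Delta\notin S$ for almost every $Y$.
For such $Y$, the matrix $Y-M$ has rank $k$ on the whole compact support
of $\Pi$.
Therefore $p(Y)<\infty$ almost everywhere, for every $a$.

\subsection{Larger multipliers}

Let $k-1<a\le n$, so that $0\le b<n-k+1$.
We show that every proper $\Pi$ then has $p(Y)<\infty$ almost
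everywhere.
So the condition $a\le k-1$ in Theorem \ref{th:main} cannot be replaced
by any larger upper bound.

The square root of $\det\{(Y-M)^T(Y-M)\}$ is the product of the
distances from each column of $Y-M$ to the span of the preceding
columns.
These spans have codimension at least $n-k+1>b$.
The integral of $\dist(y,V)^{-b}$ over a fixed ball is bounded uniformly
over affine subspaces $V$ of such codimension.
Integrating the columns of $Y$ from last to first, we see that the
integral of $p(\,\cdot\,,M)$ over a bounded set is bounded uniformly in
$M$.
Hence $p(Y)$ is locally integrable.

\subsection{Smooth priors}

Let $a\le k-1$, and suppose that $\Pi$ has a density with respect to the
volume of a $C^1$ submanifold ${\cal M}$.
We show that the largest $\dim{\cal M}$ compatible with $p(Y)<\infty$
almost everywhere is $k(n-k)$.

Put $m=n-k+1$, and let $T\subseteq\Mat_{n\times k}$ be a linear subspace
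with $\dim T>k(m-1)=k(n-k)$.
Choose $t^1,\ldots,t^k$ so that the vectors $u(t^i)$ form a basis.
The map $T\to\prod_iTu(t^i)$ is injective, so $\dim Tu(t^i)\ge m$ for
some $i$.
Thus $P_\omega|_T$ is onto for some $\omega$.
Its minors are polynomials in $\omega$, so it is onto for almost every
$\omega$.

Suppose $\dim{\cal M}>k(n-k)$, and let $\mu\le\Pi$ be finite and nonzero.
Apply the above to the tangent spaces of ${\cal M}$.
For almost every $\omega$, the map $P_\omega|_{\cal M}$ is a submersion
at $\mu$-almost every point, so $P_\omega\mu$ is absolutely continuous.
The same holds for diffeomorphic images of $\mu$.
This is all that the proofs of Corollary \ref{co:generic} and
Theorem \ref{th:main} require of $\mu$.
Hence $p(Y)=\infty$ on a set of positive measure.

Conversely, let ${\cal M}$ consist of the matrices whose last $k$ rows
vanish.
This is the canonical form of regression on $n-k$ regressors, and
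$\dim{\cal M}=k(n-k)$.
For $M\in{\cal M}$, the determinant in \eqref{eq:kernel} is at least the
squared determinant of the last $k$ rows of $Y$.
So every proper prior on ${\cal M}$ has $p(Y)<\infty$ almost everywhere.

\section{Concluding remarks}
\label{sec:concl}

For the invariant prior, and more generally for $a\le k-1$, the common
posterior in the affine shape model can exist for almost all data only
if $\Pi$ gives up at least $k^2-1$ of the $nk$ available dimensions.
A smooth prior must give up $k^2$.
Both numbers are attained, and changing the generator or the map $v$
cannot reduce them.

The dimension bound is necessary but not sufficient.
For example, suppose that the first column of $M$ has a density and the
other columns are fixed.
Then $\dim\Pi=n\le k(n-k)+1$, but condition i) in the proof of
Theorem \ref{th:main} holds for every $\bar Y$, so the posterior is
improper on a set of positive measure.
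We have not characterized the priors below the threshold for which the
posterior exists.

\end{document}
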